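\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof that Graphs Can Be Learned\\ from Noisy Epidemic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to recover the edge weights of a graph from epidemic cascades whose infection times are observed with noise. Hoffmann and Caramanis showed that this is possible for every graph and every noise distribution, and that $\OO(N^2\log N)$ cascades suffice for a bounded-degree graph on $N$ nodes. We give a short proof of this theorem. The statistics attached to a pair of nodes share an unknown factor. The original proof cancels this factor and then needs a constrained optimization argument to control the resulting quadratic system. We estimate the factor instead. It is a monotone, homogeneous function of three observable quantities, so its error can be bounded in a few lines. The new proof also lowers the sample complexity to $\OO(N\log N)$ and removes the dependence on the smallest weight. We include brief proofs of the companion results on trees and on learning the structure without infection times.
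\end{abstract}

\section{Introduction}

Diseases, rumors and computer viruses are all commonly modeled as epidemics on a graph. When the graph is known, one can try to locate the source of an outbreak \cite{SZ} or to choose the most influential starting nodes \cite{KKT}. We are concerned with the inverse problem, in which outbreaks are observed and the graph has to be found.

With exact infection times, Gomez-Rodriguez et al.\ \cite{GLK} proposed an inference algorithm, and Netrapalli and Sanghavi \cite{NS} and Abrahao et al.\ \cite{ACKP} proved sample complexity bounds. Amin et al.\ \cite{AHK} learned trees without any times, from the seeds and the final infected sets. Supeesun and Fakcharoenphol \cite{SF} did so for bounded-degree graphs when the learner chooses the seeds. More recent work treats mixtures of graphs \cite{HBGC} and develops message-passing methods for noisy data \cite{WL}.

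Hoffmann and Caramanis \cite{HC} considered infection times corrupted by arbitrary i.i.d.\ noise, with a hidden source. Their main result \cite[Theorems 6--8]{HC} is that the weights of any graph can still be learned, with polynomial time and sample complexity when the degree is bounded. Theirs is the only proof of this result that we know of. We give a simpler one, which yields a stronger bound. It consists of Lemma~\ref{lem:sign} and Section~\ref{sec:weights}, and uses nothing else in the paper.

\subsection{Model}

\textbf{Propagation model:} The nodes are $V=\{1,\dots,N\}$, with $N\ge2$. Each ordered pair of distinct nodes has a weight $p_{ij}$, which is $0$ if $(i,j)$ is not an edge and lies in $[p_{min},p_{max}]\subset(0,1)$ otherwise. Two nodes are \emph{adjacent} if $p_{ij}+p_{ji}>0$, and $d$ is the largest number of nodes adjacent to one node.

A \textbf{cascade} starts at an unknown time from a uniformly random source. A newly infected node $i$ has one chance, of probability $p_{ij}$, to infect each susceptible node $j$ at the next time step. Equivalently \cite{KKT}, each edge $(i,j)$ is \emph{live} with probability $p_{ij}$, independently of the other edges and of the source. The infected set $C$ consists of the nodes reachable from the source along live edges. The infection time $T_i$ of $i\in C$ is the starting time plus the length of a shortest such path. We write
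\[
q=\min_{i}\prod_{k\ne i}(1-p_{ik})\ \ge\ (1-p_{max})^d .
\]

\noindent\textbf{Observation model:} We observe $M$ independent cascades. In the \textbf{extreme-noise setting} we see only $C$. In the \textbf{limited-noise setting} we also see $T'_i=T_i+n_i$ for each $i\in C$. The $n_i$ are i.i.d., independent of the cascade, and follow an arbitrary known distribution on $\mathbb{R}$. The noise enters our estimators through the single number
\[
\gamma=\p(-1<n_2-n_1\le 1).
\]
For integer noise, \cite{HC} uses the parameters $s_k=\p(n_2-n_1\ge k)$. In that notation $\gamma=s_0-s_2$, and $s_0+s_2\le1$ by symmetry.

\medskip\noindent\textbf{Learning tasks:} To learn the \textbf{structure} is to find all adjacent pairs. To learn the \textbf{weights} is to estimate every $p_{ij}$ within $\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$, and $\delta$ is the allowed probability of failure.

\subsection{What makes the problem hard?}

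\subsubsection{Reversed orders}

Noise can make a node report before the node that infected it. On average, however, the reported order is still correct. For $i,j\in C$, let $\sigma_{ij}=\sign(T'_j-T'_i)$, with $\sign(0)=0$.

\begin{lemma}\label{lem:sign}
We have $\gamma>0$. Conditionally on a cascade in which $T_j-T_i=\pm1$, the mean of $\sigma_{ij}$ is $\pm\gamma$.
\end{lemma}
\begin{proof}
Some interval $[k,k+1)$ contains both $n_1$ and $n_2$ with positive probability, so $\gamma>0$. The variable $D=n_j-n_i$ is symmetric, so $\E\sign(1+D)=\p(D>-1)-\p(D>1)=\gamma$. Exchanging $i$ and $j$ gives the other case.
\end{proof}

\subsubsection{An unknown common factor}

In a graph with cycles, the order of two infections depends on all the other weights. The remedy found in \cite{HC}, which we keep, is to use only cascades of size 1 or 2 and to multiply the frequencies of the two singletons. For a given pair, the rest of the graph then enters through one unknown factor $R$.

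In \cite{HC}, $R$ is cancelled by taking ratios. This leaves a system of two quadratic equations. Its analysis requires selecting a root, bounding the discriminant from below through the Karush--Kuhn--Tucker conditions, and expanding first the ratios and then the root to first order. Our proof estimates $R$ directly. The formula for $R$ has only nonnegative terms under its square root, and its stability follows from monotonicity. None of the steps just listed is needed.

\subsection{Contributions}
\begin{itemize}
\item We prove that $\OO\big(\frac{N}{\gamma^2q^2\epsilon^2}\log\frac N\delta\big)$ cascades suffice to learn the weights of any graph under any noise distribution (Theorem~\ref{thm:main}). The results for bounded-degree graphs and for general graphs are special cases.
\item The bound is linear in $N$ up to the logarithm, whereas that of \cite{HC} is quadratic. Their factor $1/(p_{min}s_2)^2$ also disappears. Section~\ref{sec:compare} gives the exact comparison, including a necessary correction to the way their bound is stated when $p_{max}$ is close to $1$.
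\item We give short proofs of the other learning guarantees of \cite{HC} (Theorems~\ref{thm:treestruct}--\ref{thm:struct}). The tests and the estimator used there are adapted from earlier work, as indicated in each case.
\end{itemize}

\section{Learning bidirectional trees}

In this section the adjacent pairs form a tree, whose edges may be present in one or both directions. The bounds do not depend on the degree. Readers interested only in the main theorem can go directly to Section~\ref{sec:weights}.

\subsection{Tree structure}

We use the containment test of Amin et al.\ \cite{AHK}, modified so that the source need not be known. Declare $i$ and $j$ adjacent if, for every $k\notin\{i,j\}$, some observed cascade contains $i$ and $j$ but not $k$. This gives \cite[Theorem 1]{HC}.

\begin{theorem}\label{thm:treestruct}
In the extreme-noise setting, $M\ge\frac{N\log(N^2/\delta)}{p_{min}(1-p_{max})}$ cascades suffice to learn the structure of a bidirectional tree with probability at least $1-\delta$.
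\end{theorem}
\begin{proof}
Infected sets are connected, so a non-adjacent pair fails the test for any $k$ on the path between them. Now let $p_{ij}>0$ and $k\notin\{i,j\}$. With probability at least $p_{min}(1-p_{max})/N$, the source is $i$, the edge $(i,j)$ is live, and the last edge of the path from $i$ to $k$ is not. The probability that none of the $M$ cascades has this form is at most $\delta/N^2$. There are fewer than $N^2$ choices of a tree edge and a node $k$.
\end{proof}

\subsection{Tree weights}

As in \cite[Section 2.3]{HC}, we now assume that the structure is known, and we compare successful with failed transmissions along each edge. For adjacent $i$ and $j$, let
\[
Z=\one\{i,j\in C\}\,\frac{1+\sigma_{ij}/\gamma}{2},\qquad W=\one\{i\in C,\ j\notin C\},
\]
and let a bar denote an average over the cascades. We estimate $p_{ij}$ by $\tilde p_{ij}=\bar Z/(\bar Z+\bar W)$ if $\bar Z>0$, and by $0$ otherwise. The following implies \cite[Theorems 3 and 4]{HC}.

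\begin{theorem}\label{thm:treeweights}
In the limited-noise setting, $M\ge\frac{N^2}{2\gamma^2\epsilon^2}\log\frac{4N}{\delta}$ cascades suffice to learn the weights of a bidirectional tree of known structure with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $A\ge1/N$ be the probability that $i$ is infected and the source lies on $i$'s side of the edge. This event is independent of whether $(i,j)$ is live. Hence $\E W=A(1-p_{ij})$, and $\E Z=Ap_{ij}$ by Lemma~\ref{lem:sign}. For $x\in[0,1)$, the variable $Y_x=(1-x)Z-xW$ has mean $A(p_{ij}-x)$ and lies in an interval of length $(1-x)/\gamma+x\le1/\gamma$. Moreover, $\tilde p_{ij}>x$ if and only if $\bar Y_x>0$.

An error larger than $\epsilon$ thus forces $\bar Y_x$ to deviate from its mean by at least $\epsilon/N$, either upwards at $x=p_{ij}+\epsilon$ or downwards at $x=p_{ij}-\epsilon$. By Hoeffding's inequality \cite{Ho}, an average of $M$ i.i.d.\ variables in an interval of length $L$ deviates by at least $u$ in a given direction with probability at most $e^{-2Mu^2/L^2}$. Each of the two events therefore has probability at most $\delta/(4N)$. We conclude by summing over the $2(N-1)$ ordered adjacent pairs.
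\end{proof}

\section{Bounded-degree graphs}

\subsection{Bounded-degree structure}

Declare $i$ and $j$ adjacent if some observed cascade equals $\{i,j\}$. This is the test of \cite{SF}, where the seeds are chosen, and the same event drives the analysis in \cite[Section 3.1]{HC}. It improves \cite[Theorem 5]{HC} by a factor of $d$.

\begin{theorem}\label{thm:struct}
In the extreme-noise setting, $M\ge\frac{N\log(N^2/\delta)}{p_{min}(1-p_{max})^{2(d-1)}}$ cascades suffice to learn the structure of a graph of maximum degree $d$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
A non-adjacent pair never passes the test. For an adjacent pair, $\p(C=\{i,j\})\ge p_{min}(1-p_{max})^{2(d-1)}/N$, so the pair is missed with probability at most $\delta/N^2$. Sum over the pairs.
\end{proof}

\subsection{Bounded-degree weights}\label{sec:weights}

We now prove the main theorem. We work in the limited-noise setting, and the graph is arbitrary until Corollary~\ref{cor:degree}.

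\subsubsection{Estimators}

\begin{definition}
For distinct nodes $i$ and $j$, let $\hat e_i$, $\hat h_{ij}$ and $\hat g_{ij}$ be the averages over the $M$ cascades of
\[
\one\{C=\{i\}\},\qquad \one\{C=\{i,j\}\},\qquad \one\{C=\{i,j\}\}\,\sigma_{ij}/\gamma ,
\]
and let $e_i$, $h_{ij}$ and $g_{ij}$ be their means. Put $\hat c_{ij}=N\hat e_i\hat e_j$ and $c_{ij}=Ne_ie_j$.
\end{definition}

We fix a pair and drop the subscripts $ij$, writing $p=p_{ij}$ and $p'=p_{ji}$.

\begin{lemma}\label{lem:means}
Let $R=\frac1N\prod_{k\ne i,j}(1-p_{ik})(1-p_{jk})$. Then
\[
h=(p+p')R,\qquad g=(p-p')R,\qquad c=(1-p)(1-p')R .
\]
\end{lemma}
\begin{proof}
A cascade from $i$ equals $\{i,j\}$ exactly when $(i,j)$ is live and no live edge leaves $\{i,j\}$. So with probability $pR$ we have $C=\{i,j\}$ and $T_j-T_i=1$. Likewise, with probability $p'R$ we have $C=\{i,j\}$ and $T_j-T_i=-1$. This gives $h$, and Lemma~\ref{lem:sign} gives $g$. The formula for $c$ follows from $e_i=\frac1N\prod_{k\ne i}(1-p_{ik})$.
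\end{proof}

\subsubsection{Solving the system}

Since $h+g=2pR$, it is enough to find $R$. Lemma~\ref{lem:means} gives $h+c=(1+pp')R$ and $h^2-g^2=4pp'R^2$. Hence
\[
g^2+c^2+2hc=(h+c)^2-(h^2-g^2)=(1-pp')^2R^2 .
\]
Taking the square root and adding $h+c$, we obtain
\begin{equation}\label{eq:R}
2R=\Phi(h,g,c),\qquad\text{where}\quad \Phi(x,y,z)=x+z+\sqrt{y^2+z^2+2xz}\quad(x,z\ge0).
\end{equation}
Our estimator is therefore
\begin{equation}\label{eq:est}
\hat p_{ij}=\frac{\hat h+\hat g}{\Phi(\hat h,\hat g,\hat c)},
\end{equation}
with $\hat p_{ij}=0$ if the denominator vanishes. The next lemma starts from a standard observation: a monotone homogeneous function does not amplify relative errors (see, e.g., \cite{LN}).

\begin{lemma}\label{lem:stable}
Let $\eta=\epsilon/6$. If $|\hat h-h|\le\eta R$, $|\hat g-g|\le\eta R$ and $|\hat c-c|\le\eta c$, then $|\hat p_{ij}-p|\le\epsilon$.
\end{lemma}
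\begin{proof}
Starting from $\Phi(h,g,c)=2R$, we replace the arguments by their estimates one at a time.
\begin{itemize}
\item $\Phi$ is nondecreasing in $x$, $|y|$ and $z$, and homogeneous of degree one. So $\Phi(h,g,\hat c)$ lies between $(1-\eta)2R$ and $(1+\eta)2R$.
\item Increasing $x$ by $u$ increases the square root $S$ by at most $u$, because $z\le S$ gives $S^2+2uz\le(S+u)^2$. So replacing $h$ by $\hat h$ changes $\Phi$ by at most $2\eta R$.
\item By the triangle inequality in the plane, replacing $g$ by $\hat g$ changes $\Phi$ by at most $\eta R$.
\end{itemize}
Thus $\hat\Phi=\Phi(\hat h,\hat g,\hat c)$ is within $5\eta R$ of $2R$, and in particular $\hat\Phi\ge7R/6$. Therefore
\[
|\hat p_{ij}-p|\le\frac{|\hat h+\hat g-2pR|+p\,|2R-\hat\Phi|}{\hat\Phi}\le\frac{2\eta R+5\eta R}{7R/6}=\epsilon. \qedhere
\]
\end{proof}

\subsubsection{Sample complexity}

We use the following standard form of Bernstein's inequality.

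\begin{lemma}\label{lem:bern}
Let $\bar X$ be the average of $M$ independent copies of a variable $X\in[-1,1]$ with $\E|X|\le\mu$. For $0<t\le1$, we have $\p(|\bar X-\E X|>t\mu)\le2e^{-Mt^2\mu/4}$.
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\mu}$ for $|\lambda|\le1$. Apply Markov's inequality to $e^{\lambda M(\bar X-\E X)}$ with $\lambda=\pm t/2$.
\end{proof}

Combining the lemmas gives the main theorem.

\begin{theorem}\label{thm:main}
Consider any graph and any noise distribution in the limited-noise setting. If
\[
M\ \ge\ \frac{1296\,N}{\gamma^2q^2\epsilon^2}\,\log\frac{2N^2}{\delta},
\]
then with probability at least $1-\delta$ we have $|\hat p_{ij}-p_{ij}|\le\epsilon$ for all $i\ne j$. The estimates are computed in $\OO(MN+N^2)$ operations.
\end{theorem}
\begin{proof}
Let $\eta=\epsilon/6$ and $t=\gamma\eta/3$. Apply Lemma~\ref{lem:bern} to each $\hat e_i$ with $\mu=e_i$. For each unordered pair, apply it to $\hat h$ and $\gamma\hat g$ with $\mu=2R\ge h$. These are $N^2$ averages, and in every case $\mu\ge q^2/N$. So all of them are within $t\mu$ of their means, except with probability at most $2N^2e^{-Mt^2q^2/(4N)}\le\delta$. In that case, for every pair,
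\[
|\hat h-h|\le2tR\le\eta R,\qquad|\hat g-g|\le2tR/\gamma\le\eta R,\qquad|\hat c-c|\le(2t+t^2)c\le\eta c ,
\]
and Lemma~\ref{lem:stable} applies. The computation is one pass over the data, followed by one evaluation of \eqref{eq:est} per ordered pair.
\end{proof}

Since $q\ge(1-p_{max})^d$, and $1-x\ge e^{-2x}$ on $[0,3/4]$, we obtain the bounded-degree case.

\begin{corollary}\label{cor:degree}
The weights of a graph of maximum degree $d$ can be learned in polynomial time, with probability at least $1-\delta$, from
\[
M=\OO\left(\frac{N}{\gamma^2(1-p_{max})^{2d}\,\epsilon^2}\log\frac N\delta\right)
\]
cascades, where the implied constant is absolute. If $p_{max}\le3/4$, the factor $(1-p_{max})^{-2d}$ is at most $e^{4dp_{max}}$, which is bounded when $p_{max}=\OO(1/d)$.
\end{corollary}

\subsection{Comparison with the original bound}\label{sec:compare}

The proof of \cite[Theorem 7]{HC} arrives at
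\begin{equation}\label{eq:old}
M=\OO\left(\frac{K}{p_{min}^2s_2^2(s_0^2-s_2^2)^4}\,\frac{N^2}{\epsilon^2}\log\frac N\delta\right),\qquad K=(1-p_{max})^{-4(d+1)} .
\end{equation}
Because $s_0^2-s_2^2\le\gamma\le1$, Corollary~\ref{cor:degree} implies \eqref{eq:old} for all values of the parameters.

The statement of their theorem replaces $K$ by the smaller number $e^{4p_{max}(d+1)}$. Corollary~\ref{cor:degree} implies this version too: with an absolute constant when $p_{max}\le3/4$, and with a constant depending on $d$ and $p_{max}$ otherwise. Some such proviso is necessary. Appendix~\ref{app} shows that with an absolute constant, this version is false as $p_{max}\to1$, whatever the algorithm.

Finally, dividing the numerator and denominator of $p=(h+g)/\Phi(h,g,c)$ by $h+c$ gives
\[
p=\frac{2v}{1+\sqrt{1-4vv'}},\qquad v=\frac{p}{1+pp'},\quad v'=\frac{p'}{1+pp'} .
\]
This is the limiting formula of \cite[Theorem 6]{HC}, once the sign of its numerator is corrected. So the two estimators agree in the limit. The form \eqref{eq:est} is what makes the error analysis short.

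\section{General graphs}

Every graph has $q\ge(1-p_{max})^{N-1}>0$, and every noise distribution has $\gamma>0$. Theorem~\ref{thm:main} therefore contains the remaining statements \cite[Theorems 6 and 8]{HC}.

\begin{theorem}
In the limited-noise setting, for every graph and every noise distribution, $\hat p_{ij}\to p_{ij}$ almost surely as $M\to\infty$. All the weights are learned with probability at least $1-\delta$ from $\OO\big(\frac{N}{\gamma^2(1-p_{max})^{2(N-1)}\epsilon^2}\log\frac N\delta\big)$ cascades.
\end{theorem}
\begin{proof}
The convergence follows from the strong law of large numbers, identity \eqref{eq:R} and the continuity of $\Phi$. The bound is that of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion and future work}

Hoffmann and Caramanis asked whether $\OO(d^2N\log N)$ cascades suffice in the limited-noise setting, and whether correlation decay is needed for this. Corollary~\ref{cor:degree} settles the dependence on $N$, with no assumption of correlation decay. For fixed noise, $p_{max}=\OO(1/d)$ bounded away from $1$, and precision of order $1/d$, it gives $\OO(d^2N\log N)$. The factor $N$ cannot be removed, since a node with no incoming edge is infected only when it is the source.

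Some timing information is indispensable for learning the weights. Take a directed triangle with all weights equal to $p$. Each singleton is the infected set with probability $(1-p)/3$, and each pair with probability $p(1-p)/3$. The reversed triangle gives the same probabilities, so the two cannot be told apart in the extreme-noise setting.

Like \cite{HC}, we discard all cascades with more than two nodes, and the factor $q^{-2}$ is the cost of doing so. We do not know the optimal dependence on $q$ for algorithms that use every cascade.

\appendix
\section{Weights close to one}\label{app}

This appendix supports the remark in Section~\ref{sec:compare}. It is not used in any of the proofs above.

\begin{proposition}
No algorithm learns the weights within the bound \eqref{eq:old} with $K=e^{4p_{max}(d+1)}$ and an absolute implied constant.
\end{proposition}
\begin{proof}
Let $0<\kappa\le1/8$ and $r=(1-\kappa)/(1+\kappa)$, so that $1-r^2\le4\kappa$. Take the noise distribution $f(k)=\kappa r^{|k|}$ on $\mathbb{Z}$. Then
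\[
\kappa/4\le\sum_kf(k)^2\le\gamma\le2\kappa .
\]
Since $s_0\ge1/2$, it follows that $s_2\ge1/4$ and $s_0^2-s_2^2\ge\kappa/8$. Consider the triangle $1\to2\to3\to1$ and its reversal, with all weights equal to $1-\kappa^5$, and let $\epsilon=\delta=1/4$. Fix the starting time and measure all times from it. The proposed bound is $M=\OO(\kappa^{-4})$.

Suppose first that the weights equal $1$, and let $P$ and $Q$ be the laws of $(T'_1,T'_2,T'_3)$ on the two triangles. The vector of true times is a uniformly random even permutation of $(0,1,2)$ on the first, and an odd one on the second. Hence
\[
P(t)-Q(t)=\tfrac13\det\big(f(t_i-k)\big)_{1\le i\le3,\ 0\le k\le2}.
\]
Row $i$ is a positive number $w_i$ times $(1,r,r^2)$, $(r,1,r)$ or $(r^2,r,1)$, according as $t_i\le0$, $t_i=1$ or $t_i\ge2$. The determinant vanishes unless all three types occur, and then its absolute value is $w_1w_2w_3(1-r^2)^2$. Also, $Q(t)\ge r^6w_1w_2w_3$. So $|P(t)/Q(t)-1|$ is $\OO(\kappa^2)$ everywhere. It is zero unless some $t_i=1$, an event of $Q$-probability at most $3\kappa$. Therefore
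\[
\chi^2=\sum_tQ(t)\big(P(t)/Q(t)-1\big)^2=\OO(\kappa^5).
\]
By independence and Cauchy--Schwarz, the laws of $M$ samples are at total variation distance at most $\frac12\sqrt{(1+\chi^2)^M-1}=\OO(\sqrt\kappa)$.

Lowering the weights to $1-\kappa^5$ moves each of these laws by at most $3M\kappa^5=\OO(\kappa)$. The distance thus tends to $0$ with $\kappa$. But a successful algorithm would return an estimate of $p_{12}$ above $1/2$ with probability at least $3/4$ on the first triangle and at most $1/4$ on the second. This requires a distance of at least $1/2$, a contradiction.
\end{proof}

\end{document}
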